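# Limits of Safe Online Reinforcement Learning in the Linear Quadratic Regulator: Nearly Linear Regret Despite Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Schiffer and Janson studied learning a scalar Linear Quadratic Regulator (LQR) whose expected position is constrained and whose controls are not. They obtained $\tilde O(T^{2/3})$ regret against nonlinear baselines for every subgaussian noise, and $\tilde O(\sqrt T)$ when the noise is large enough for safety to provide "free exploration". We show that, against the best safe controller, neither rate survives the addition of a velocity coordinate. For a double integrator next to a wall, and more generally near every minimum-phase single-input system of relative degree two, the minimax regret under large bounded noise is $\tilde\Theta(T^{\alpha/(\alpha+1)})$. Here $\alpha>2$ measures how fast the noise vanishes at the edge of its support, so the exponent exceeds $2/3$ and can be arbitrarily close to $1$. For Gaussian noise the rate is $\Theta(T\log T)$, which a controller that never learns already attains. These bounds hold with a known safe controller and an arbitrarily small fixed uncertainty set. Under bounded noise, free exploration does take place, but it does not compensate for the cost of uncertainty.

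## 1 Introduction

### 1.1 Background and Motivation

A safety constraint affects a learning controller in two ways. It forces the controller to keep a margin while the dynamics are uncertain, which is costly. It also forces nonlinear behavior, which is informative. Schiffer and Janson (2024) showed that in scalar LQR with large noise the second effect pays for the first.

They expected their $T^{2/3}$ bound to extend to higher dimensions and asked whether the $\sqrt T$ bound does too. They also asked whether either rate is attainable against all safe controllers. We determine what happens when the dimension and the baseline are enlarged together.

### 1.2 Setting and Motivation

Consider a drone near a wall, with its position and velocity as the state:
$$x_{t+1}=\begin{pmatrix}1&1\\0&1\end{pmatrix}x_t+\begin{pmatrix}\epsilon\\1\end{pmatrix}u_t+w_t. \tag{1}$$
The number $\epsilon\ge0$ is the direct effect of thrust on the next position. It arises, for example, when an impulse arrives a fraction $\epsilon$ of a step before the next measurement.

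If $\epsilon=0$, the drone must leave room for the worst possible gust. If $\epsilon>0$, it can fly slightly closer and answer the rare worst gusts with a very large thrust. This option is worth much more than $\epsilon$ per step. However, no controller with total cost $O(T)$ can tell $\epsilon=0$ from $\epsilon\ll T^{-1/2}$, so a safe learner must give the option up.

The example relies on two features that distinguish the model of Schiffer and Janson from earlier ones: the baseline is nonlinear, and only positions are constrained.

### 1.3 Our Contribution

| | Setting | Noise | Baseline | Regret |
|---|---|---|---|---|
| Li et al. (2021) | bounded states and controls | bounded | safe linear | $\tilde O(T^{2/3})$ |
| Schiffer and Janson (2024) | scalar | subgaussian | general Lipschitz | $\tilde O(T^{2/3})$ |
| Schiffer and Janson (2024) | scalar | subgaussian, large | general Lipschitz | $\tilde O(\sqrt T)$ |
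| Theorems 1 and 2 | one wall, one input | bounded, large | all safe | $\tilde\Theta(T^{\alpha/(\alpha+1)})$ |
| Theorem 3 | one wall, one input | Gaussian | all safe | $\Theta(T\log T)$ |
| Theorem 4 | box, two inputs | bounded, large | all safe | $\Omega(T^{(\alpha+1)/(\alpha+2)})$ |

The lower bounds need only one unknown parameter. The matching upper bound allows every entry of the dynamics to be unknown and injects no exploration noise. The noise law, cost, safe region and uncertainty set are all independent of $T$.

### 1.4 Related Work

Unconstrained LQR learning has optimal regret $\tilde\Theta(\sqrt T)$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). Underactuation can make the constant exponential in the dimension (Tsiamis et al., 2022). Cassel et al. (2020) used a barely effective actuator to prove a $\sqrt T$ lower bound, and our hard instances borrow that idea.

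With constraints, Dean et al. (2019) and Li et al. (2021) compete with safe linear controllers. Schiffer and Janson (2025) obtain $\tilde O(\sqrt T)$ against truncated linear controllers in one dimension. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ in any dimension, against linear controllers and under per-step chance constraints.

The closest lower bound is due to Saligrama (2026), who proves linear regret when safety caps the information available for separating two fixed models. We share his use of a stopped change of measure to carry a safety requirement from one model to another. The source of hardness is different. In Theorems 1 and 2, safe operation identifies every parameter at rate $\tilde O(t^{-1/2})$, and the regret comes from the sensitivity of the optimal safe cost. We know of no earlier lower bound above $T^{2/3}$ for safe LQR in which safe exploration can continue indefinitely.

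Our algorithm uses robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Its analysis tracks a nominal trajectory, as in tube-based control (Mayne et al., 2005).

## 2 Preliminaries

### 2.1 Problem Dynamics

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R$, $z_t=(x_t,u_t)$ and $\theta=[A\ B]$. The system starts at $x_0=0$ and follows
$$x_{t+1}=\theta z_t+w_t,$$
with i.i.d. noise of known law. A controller may use the whole history and independent randomness. For known $Q\succ0$ and $r>0$, the total cost is
$$J=\sum_{t=0}^Tq(z_t),\qquad q(x,u)=x^\top Qx+ru^2,\qquad z_T=(x_T,0).$$

### 2.2 Constraints

Fix a unit vector $\nu$ and a number $D>0$. A trajectory is *safe* for $\theta$ if it obeys the expected-position constraint
$$\nu^\top\theta z_t\le D\qquad\text{for all }t<T.$$
Define the following quantities, which depend on $\theta$:
$$\epsilon=\nu^\top B,\qquad \ell=A^\top\nu,\qquad s_t=\ell^\top\theta z_t.$$
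Then
$$\nu^\top\theta z_{t+1}=s_t+\ell^\top w_t+\epsilon u_{t+1}. \tag{2}$$

For bounded noise, let $\bar\zeta=\operatorname{ess\,sup}\ell^\top w$ and $h=D-\bar\zeta$. Let $g_t=\bar\zeta-\ell^\top w_t\ge0$ be the gap between the worst gust and the actual one. The constraint at time $t+1$ becomes
$$s_t-h\le g_t-\epsilon u_{t+1}. \tag{3}$$
We call $d_t=(s_t-h)_+$ the *overshoot* for $t\le T-2$, and set $d_{T-1}=d_T=0$.

### 2.3 Initial Uncertainty Assumptions

**Assumption 1.** A known $\theta_0=[A_0\ B_0]$ satisfies $\nu^\top B_0=0$ and $\nu^\top A_0B_0=1$, and $\tilde A_0=A_0-B_0\nu^\top A_0^2$ has spectral radius below $1$. The true dynamics $\theta^*$ lie in
$$\Theta=\{\theta:\|\theta-\theta_0\|\le\varrho,\ \nu^\top B\ge0\},$$
where $\varrho>0$ is any sufficiently small constant.

Up to rescaling $u$, this says that $\theta_0$ has relative degree two and is minimum phase. System (1) with $\epsilon=0$ and $\nu=(1,0)$ qualifies, since there $\tilde A_0^2=0$. Appendix A gives a controller $C^{\rm init}$ that is safe for all of $\Theta$ under bounded noise, even if perturbations of size $1$ are added to its controls.

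### 2.4 Problem Statement

**Assumption 2 (Noise).** The noise is bounded, with mean $0$ and covariance $I$. Its density $f$ satisfies
$$\int\big(\sqrt{f(w-v)}-\sqrt{f(w)}\big)^2dw\le C|v|^2\quad\text{for all }v. \tag{4}$$
For some $\alpha>2$, all $\theta\in\Theta$ and all $d\in(0,1]$, we have $cd^\alpha\le\mathbb P(g_t<d)\le Cd^\alpha$.

Condition (4) follows from finite Fisher information. An example is $f(w)\propto(a^2-|w|^2)_+^p$, with $p>1$ and $a$ chosen to normalize the covariance. It has $\alpha=p+(n+1)/2$.

**Assumption 3 (Large support).** At $\theta_0$, we have $\bar\zeta>D$.

This plays the role of the large-support condition under which Schiffer and Janson (2024) obtain $\sqrt T$ regret. It implies $h\le-c$ throughout $\Theta$.

Let $V_T(\theta)$ be the infimum of $\mathbb EJ$ over controllers that know $\theta$ and are safe with probability $1$, with $\inf\emptyset=\infty$. Define
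$$\mathrm{Regret}=J-V_T(\theta^*).$$

**Problem 1.** Minimize the worst-case regret over $\Theta$, subject to being safe with probability at least $1-1/T$ under every $\theta^*\in\Theta$.

### 2.5 Notation

The constants $c,C>0$ may change from line to line. They do not depend on $T$, on $\theta\in\Theta$, or on $\varrho$ once $\varrho$ is small. We always take $T$ sufficiently large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb E_t$ for expectation given the history through $z_t$. Finally,
$$\eta(\Delta)=\Delta^{2/(\alpha+1)},\qquad\eta=\eta(\epsilon),$$
so that $\eta^{\alpha+1}=\epsilon^2$.

## 3 Theoretical Results

### 3.1 The Value of a Weak Direct Effect

The *reference problem* minimizes $\mathbb EJ$ under $\theta$ subject to zero overshoot. Let $U_T$ be its value and $z^\circ$ its optimal trajectory. For another trajectory $z$ driven by the same noise, let $e_t=|z_t-z_t^\circ|$.

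**Proposition 1.** Under Assumptions 1–3, every $\theta\in\Theta$ satisfies
$$c\eta T-C\le U_T-V_T\le C\eta T.$$
Moreover, every almost surely safe controller with $\mathbb EJ\le V_T+1$ has $\sum_t\mathbb Ee_t^2\le C(\eta T+1)$.

A direct effect of size $\epsilon$ is thus worth order $\epsilon^{2/(\alpha+1)}$ per step.

### 3.2 Theorems

Write $\theta_\epsilon=[A_0\ \ B_0+\epsilon\nu]$, and let $\mathbb P_\epsilon$ denote probability under $\theta_\epsilon$.

**Theorem 1.** Under Assumptions 1–3, for every $\delta>0$ there are $\kappa,c_\delta>0$ such that the following hold for every algorithm, with $\epsilon=\kappa/\sqrt T$.

(a) $\mathbb P_\epsilon\big(\mathrm{Regret}\ge c_\delta T^{\alpha/(\alpha+1)}\big)\ge\mathbb P_0(\text{safe})-\delta$.

(b) If the algorithm meets the safety requirement of Problem 1, its expected regret under $\theta_\epsilon$ is at least $c_\delta T^{\alpha/(\alpha+1)}$.

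**Theorem 2.** Under Assumptions 1–3, for every $\theta^*\in\Theta$, Algorithm 1 is safe with probability $1-O(T^{-3})$ and
$$\mathbb E[\mathrm{Regret}]\le CT^{\alpha/(\alpha+1)}\log T.$$
At each update time $t\ge CT^{2/3}\log T$, its estimate of $\theta^*$ has error at most $Ct^{-1/2}\log T$ with probability $1-O(T^{-1/3})$.

For system (1) with the example density, the minimax rate is $T^{3/4}$ when $p=3/2$ and $T^{9/10}$ when $p=15/2$.

**Theorem 3.** Let Assumption 1 hold and let $w_t\sim N(0,I)$. Every algorithm with $\mathbb P_0(\text{safe})\ge1-1/T$ has regret at least $cT\log T$ with probability $1-o(1)$ under $\theta_\epsilon$, where $\epsilon=1/(\sqrt T\log T)$. Conversely, there is a non-adaptive controller that, under every $\theta^*\in\Theta$ and with probability at least $1-T^{-2}$, is safe and has $J\le CT\log T$.

The last theorem shows that the safe region need not be unbounded.

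**Theorem 4.** Consider two controls $(v_t,u_t)$, the cost $|x_t|^2+v_t^2+u_t^2$, and
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}\epsilon&0\\0&1\end{pmatrix},\qquad\epsilon\in[0,\varrho].$$
Let Assumptions 2 and 3 hold with $\nu=(1,0)$, and put $\bar w=\operatorname{ess\,sup}|w|$. Require the expected state to lie in $[-3\bar w,D]^2$. Every algorithm that is safe with probability $1-o(1)$ at $\epsilon=0$ has, for some $\epsilon$, regret at least $cT^{(\alpha+1)/(\alpha+2)}$ with probability at least $1/3$.

In this example the constant control $(0,h-\bar w/2)$ is strictly safe for every $\epsilon$.

## 4 Proof Sketches of Main Results

### 4.1 Proof Sketch of Theorem 1

The full proof is in Appendices A–C. Appendix E adapts it to Theorems 3 and 4.

**Gain of the baseline.** An overshoot of $d$ saves order $d$ per step. It requires a control of size $d/\epsilon$ with probability $d^\alpha$, which costs $d^{\alpha+2}/\epsilon^2$. The best choice is $d\asymp\eta$.

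**Restriction on the learner.** At $\epsilon=0$, an overshoot of $d$ causes a violation with probability of order $d^\alpha$. A safe learner therefore keeps $d\lesssim T^{-1/\alpha}$. It must do the same at $\epsilon\asymp T^{-1/2}$, where the baseline uses the much larger overshoot $T^{-1/(\alpha+1)}$.

### 4.2 Proof Sketch of Theorem 2

The full proof is in Appendix D. Put $L=\lceil T^{2/3}\rceil$ and $\Lambda=\sqrt L$. Let $\mathcal K$ be the closed convex cone from Appendix A, from which $C^{\rm init}$ is safe.

For a compact set $\Theta'\subseteq\Theta$ and a horizon $N$, let $G_N(x)=\Lambda|x|^2$ on $\mathcal K$ and $G_N=\infty$ elsewhere. With $z=(x,u)$, define
$$G_j(x)=\inf_u\Big\{q(z)+\sup_{\vartheta\in\Theta'}\mathbb EG_{j+1}(\vartheta z+w)\ :\ \max_{\vartheta\in\Theta'}\nu^\top\vartheta z\le D\Big\}. \tag{5}$$
By induction and Fatou's lemma, these functions are nonnegative, convex and lower semicontinuous. The objective is strictly convex and coercive in $u$. The minimizer is therefore unique and measurable wherever $G_j$ is finite.

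**Algorithm 1.** Split the horizon into blocks $[t_k,t_{k+1})$, $k=0,1,\dots$, of lengths $N_k\in[L,2L]$. In block $k$:

1. Compute $\Gamma_k=I+\sum_{t<t_k}z_tz_t^\top$ and $\hat\theta_k=\big(\sum_{t<t_k}x_{t+1}z_t^\top\big)\Gamma_k^{-1}$.
2. Set $\Theta_k=\{\theta\in\Theta:\|(\theta-\hat\theta_k)\Gamma_k^{1/2}\|_F\le\log T\}$.
3. At time $t=t_k+j$, use the minimizer in (5) for $\Theta'=\Theta_k$ and $N=N_k$.
4. *Exit* instead if $\Theta_k$ is empty, if $G_j(x_t)=\infty$, or if the minimizer gives $|z_t|>T^2$. For all remaining steps, use the unconstrained LQR gain of a point of $\Theta_k$, or of $\theta_0$ if $\Theta_k$ is empty.

**Regret from uncertainty.** Suppose $\Theta_k$ has diameter $\Delta$. If $\epsilon\lesssim\Delta$, ignoring the direct effect loses $O(\eta(\Delta))$ per step. If $\epsilon\gg\Delta$, the rare large controls must grow by a fraction $\Delta/\epsilon$, which loses order $(\Delta/\epsilon)\eta\le\eta(\Delta)$.

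**Free exploration.** Safety forces $s_t$ to have a negative average, which no stable linear feedback produces. The controls are therefore nonlinear, and $\Delta=\tilde O(t^{-1/2})$.

## 5 Discussion

Outside one dimension, learning the dynamics at the parametric rate does not imply low regret. Against all safe controllers, no bound $T^{1-c}$ holds for every subgaussian noise, already for system (1).

This does not contradict the scalar theorems of Schiffer and Janson (2024), or their proposed extension to baselines that satisfy Lipschitz assumptions. It shows that some restriction of that kind is necessary. Our initial controller is robustly safe from the origin, as in their Appendix H.3. Their Assumption 2 asks for safety from every state near the safe region, which no controller provides at $\theta_0$.

Our lower bounds are local minimax statements, so the hard parameter depends on $T$. Theorem 2 bounds regret in expectation, and we do not claim that Algorithm 1 is computationally efficient. We have not proved an upper bound matching Theorem 4. The rate at higher relative degree also remains open.

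## Appendix A. Tools

### A.1 Changing the Control Variable

Choose a norm with $|\tilde A_0x|_*\le\rho|x|_*$ for some $\rho<1$, scaled so that $|B_0|_*=1$. Fix $\gamma\in(\frac{1+\rho}2,1)$, and let $\ell_0=A_0^\top\nu$.

Since $\beta=\ell^\top B$ is close to $1$, we may treat $s_t$ as the control:
$$u_t=\frac{s_t-\ell^\top Ax_t}{\beta},\qquad x_{t+1}=\tilde Ax_t+\frac B\beta s_t+w_t,\qquad\tilde A=A-\frac{B\ell^\top A}\beta. \tag{6}$$
For small $\varrho$, $\tilde A$ contracts $|\cdot|_*$ by the factor $\gamma$. For fixed noise, $z_t$ is therefore affine in $(x_0,s_0,\dots,s_t)$. The coefficient of $s_j$ is $O(\gamma^{t-j})$, and that of $x_0$ is $O(\gamma^t)$.

Let $\phi$ be the equilibrium pair $(x,u)$ of (6) for $s\equiv1$ and zero noise. Then $\ell^\top\theta\phi=1$, so $q(\phi)\ge c$. Summing (6) from $x_0=0$ gives
$$\sum_{t<T}z_t=\phi\sum_{t<T}s_t+\Pi\Big(\sum_{t<T}w_t-x_T\Big) \tag{7}$$
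for a deterministic matrix $\Pi$ with $\|\Pi\|\le C$.

A controller that knows $\theta$ can recover the past noise, so it can implement any adapted process $(s_t)$.

### A.2 A Safe Cone

With $\lambda=(1-\rho)/8$, define
$$m(x)=\ell_0^\top x+\lambda|x|_*,\qquad\mathcal K=\{m\le0\},\qquad\mu(x)=-\ell_0^\top A_0x-4\lambda|x|_*.$$

**Lemma 1.** There is a constant $C_0$ such that the following hold for all $\theta\in\Theta$, $x\in\mathbb R^n$ and $b\ge0$, with $z=(x,\mu(x)-b)$.

(a) $\nu^\top\theta z\le m(x)-\epsilon b$.

(b) If $C_0|v|\le b$, then $x'=\theta z+v$ satisfies $m(x')\le-b/2$ and $|x'|_*\le\gamma|x|_*+2b$.

*Proof.* For (a), we have $\nu^\top\theta z=\ell^\top x+\epsilon\mu(x)-\epsilon b\le\ell_0^\top x+C\varrho|x|_*-\epsilon b$.

For (b), note that $\theta_0z=\tilde A_0x-(4\lambda|x|_*+b)B_0$ and $\ell_0^\top\tilde A_0=0$. Hence
$$|\theta_0z|_*\le\tfrac{1+\rho}2|x|_*+b,\qquad m(\theta_0z)\le-3\lambda|x|_*-\tfrac78b.$$
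Also $|x'-\theta_0z|\le C\varrho(|x|_*+b)+b/C_0$. Take $\varrho$ small and $C_0$ large. ∎

For noise bounded by $\bar w$, set $C^{\rm init}(x)=\mu(x)-C_0\bar w-1$. By Lemma 1, any control $u\le C^{\rm init}(x)+1$ sends the next state into $\mathcal K$, and it is safe if $x\in\mathcal K$.

**Lemma 2.** Let $\epsilon>0$, let $z'$ be any trajectory under $\theta$, and put $b_t=(\nu^\top\theta z_t'-D)_+/\epsilon$. There is a safe trajectory $z'+\chi$, driven by the same noise, with
$$\sum_t|\chi_t|\le C\sum_tb_t,\qquad\sum_t|\chi_t|^2\le C\sum_tb_t^2.$$

*Proof.* Let $\chi_0^x=0$, $\chi_t=(\chi_t^x,\mu(\chi_t^x)-b_t)$ and $\chi_{t+1}^x=\theta\chi_t$. Lemma 1 gives $\chi_t^x\in\mathcal K$, $\nu^\top\theta\chi_t\le-\epsilon b_t$, and $|\chi_t|\le C\sum_{i\le t}\gamma^{t-i}b_i$. Apply Young's convolution inequality. ∎

### A.3 Two Probabilistic Facts

**Lemma 3.** Let $X_t$ be adapted indicators with conditional means $p_t$. For any fixed number of terms, $\sum p_t\le2\sum X_t+4\log T$ with probability at least $1-T^{-2}$.

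*Proof.* Since $1-p(1-e^{-1})\le e^{-p/2}$, the process $\exp\sum(p_t/2-X_t)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 4.** Assume (4). Suppose that two systems differ only by $\epsilon u_t$ times a unit vector, where $u_t$ is one control coordinate. For any algorithm and any event $E\subseteq\{\sum_tu_t^2\le S\}$ determined by the trajectory,
$$|\mathbb P_0(E)-\mathbb P_\epsilon(E)|\le C\epsilon\sqrt S.$$

*Proof.* Condition on the algorithm's randomness, and stop just before it applies a control that takes $\sum u_t^2$ above $S$. The stopped record determines $E$. By (4), one transition has Hellinger affinity at least $1-C\epsilon^2u_t^2$. By backward induction, the continuations from a history with remaining budget $S'$ have affinity at least $1-C\epsilon^2S'$. Total variation is at most $\sqrt{2(1-\text{affinity})}$. ∎

## Appendix B. Proof of Proposition 1

### B.1 The Reference Problem

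Let $U_N(x)$ be the optimal $N$-step expected cost from $x$, subject to $s_t\le h$ for $t\le N-2$. Thus $U_0(x)=x^\top Qx$ and $U_T=U_T(0)$. The cost is strongly convex on a closed convex set of square-integrable adapted processes. A unique optimum therefore exists, and it satisfies Bellman's equation.

**Lemma 5.** Uniformly in $N$,
$$|U_N(x)-U_N(x')|\le C(1+|x|+|x'|)\,|x-x'|. \tag{8}$$
Moreover, $U_T\le CT$, and $|z_t^\circ|\le C$ almost surely for all $t$.

*Proof.* Start from $0$ and write $s_j=h-\sigma_j$. By (6), the cost is
$$J^h-2\sum_ja_j\sigma_j+\sigma^\top H\sigma.$$
Here $J^h$ is the cost of $s\equiv h$, the random variables $a_j$ satisfy $|a_j|\le C$, and $H$ is deterministic with $|H_{ij}|\le C\gamma^{|i-j|}$. Also $H\succeq cI$, because $\sigma_j$ is a bounded linear function of the change in $z_j$.

Multiplying one $\sigma_j$ by a positive constant preserves feasibility. The optimum therefore satisfies $\mathbb E\sigma_j(H\sigma)_j=\mathbb Ea_j\sigma_j$. We now use exponential weights, as in the Combes–Thomas estimate. Multiply by $\omega^{2j}$ for some $\omega\in(\gamma,1)$, put $\tilde\sigma_j=\omega^j\sigma_j$, and sum:
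$$\mathbb E\sum_{i,j}\tilde\sigma_j\,\omega^{j-i}H_{ji}\,\tilde\sigma_i\le C\sum_j\omega^j\,\mathbb E|\tilde\sigma_j|.$$
By Schur's test, the norm of the matrix $((\omega^{j-i}-1)H_{ji})$ tends to $0$ as $\omega\to1$, uniformly in $N$. For a fixed $\omega$ close to $1$, the left side is therefore at least $c\sum_j\mathbb E\tilde\sigma_j^2$. Cauchy–Schwarz gives $\sum_j\mathbb E\tilde\sigma_j^2\le C$, so the optimal trajectory has $\mathbb E|z_j|\le C\omega^{-j}$.

Using the same process $s$ from the initial state $x$ shows that $U_N(x)\le U_N(0)+C|x|+C|x|^2$. The function $U_N(x)-x^\top Qx$ is convex, so its subgradients at $0$ are bounded. Hence
$$x^\top Qx-C|x|\le U_N(x)-U_N(0)\le C|x|+C|x|^2. \tag{9}$$
Convexity and (9) imply (8). Taking $s_0=h$ then gives $U_N(0)\le U_{N-1}(0)+C$, and so $U_T\le CT$.

Finally, let $Y_t=U_{T-t}(x_t^\circ)-U_{T-t}(0)$. Bellman's equation, (8), (9) and the boundedness of the noise give, almost surely,
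$$Y_{t+1}\le Y_t-q(z_t^\circ)+C(1+|z_t^\circ|)\le(1-c)Y_t+C.$$
Thus $Y_t\le C$. By (9), $x_t^\circ$ is bounded and $Y_t\ge-C$. The first inequality in the last display then bounds $z_t^\circ$. ∎

**Lemma 6.** There are constants $c_1,C_1$ such that every controller of finite expected cost satisfies
$$\mathbb EJ\ge U_T+\mathbb EZ,\qquad Z=\sum_t(c_1e_t^2-C_1d_t).$$

*Proof.* Let $\langle\cdot,\cdot\rangle_q$ be the inner product associated with $q$. Then
$$\mathbb EJ=U_T+2\mathbb E\sum_t\langle z_t^\circ,z_t-z_t^\circ\rangle_q+\mathbb E\sum_tq(z_t-z_t^\circ).$$
The trajectory $z'$ generated by $s_t-d_t$ is feasible for the reference problem. Optimality of $z^\circ$ gives $\mathbb E\sum_t\langle z_t^\circ,z_t'-z_t^\circ\rangle_q\ge0$. The lemma follows because $|z_t^\circ|\le C$ and $\sum|z_t-z_t'|\le C\sum d_t$. ∎

### B.2 Proof of the Proposition

If $\epsilon=0$, then by (3) almost sure safety is equivalent to zero overshoot. So $V_T=U_T$, and Lemma 6 gives the last claim. Now assume $\epsilon>0$.

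**Lower bound on the gain.** Let $d=a\eta$ for a small constant $a$, and let $z'$ be generated by $s_t^\circ+d$. Then $z_t'-z_t^\circ=d(\phi+O(\gamma^t))$ for $t<T$. By (7) and $h\le-c$,
$$\mathbb EJ(z')-U_T=2d\,q(\phi)\sum_{t<T}\mathbb Es_t^\circ+O(1+d^2T)\le-cdT+Cd^2T+C.$$

Apply Lemma 2 to $z'$. Since $\epsilon/\eta\to0$ as $\epsilon\to0$, we have $\epsilon|u_t'|\le d$ once $\varrho$ is small. By (3), $b_{t+1}\le(2d-g_t)_+/\epsilon$. Also $b_0\le C$. For $t\ge1$, therefore,
$$\mathbb Eb_t+\mathbb Eb_t^2\le C\frac{d^{\alpha+1}}\epsilon+C\frac{d^{\alpha+2}}{\epsilon^2}\le Ca^2\eta.$$
Since $z'$ is bounded, the correction adds at most $Ca^2\eta T+C$ to the expected cost. Hence $V_T\le U_T-(ca-Ca^2)\eta T+C$, and we fix $a$ small.

**Upper bound on the gain.** Fix a large constant $K$, and take $\varrho$ small enough that $4\epsilon\sup_t|z_t^\circ|\le K\eta\le1$. By (3), if the constraint holds at time $t+1$, then
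$$d_t>K\eta\ \text{ and }\ g_t<d_t/2\quad\Longrightarrow\quad e_{t+1}\ge\frac{d_t}{4\epsilon}. \tag{10}$$
For an almost surely safe controller, on the event $\{d_t>K\eta\}$, this gives
$$\mathbb E_te_{t+1}^2\ge c\,\frac{d_t^2\min(d_t,1)^\alpha}{\epsilon^2}\ge cK^{\alpha+1}d_t.$$
For $K$ large, Lemma 6 yields
$$\mathbb EJ\ge U_T+\frac{c_1}2\sum_t\mathbb Ee_t^2-C\eta T.$$
This proves $U_T-V_T\le C\eta T$. Together with $V_T\le U_T+C$, it also proves the last claim. ∎

## Appendix C. Proof of Theorem 1

Let $\epsilon=\kappa/\sqrt T$ with $\kappa\le1$. Unmarked quantities refer to $\theta_\epsilon$. We write $d_t^0$ for the overshoot of the same trajectory computed with $\theta_0$. Both systems have the same $\ell$ and $h$, so $d_t\le d_t^0+C\epsilon|u_t|$. The constants $c,C$ below do not depend on $\kappa$, and
$$\eta T=\kappa^{2/(\alpha+1)}T^{\alpha/(\alpha+1)}.$$

Since $d_t\le Ce_t$ and $z^\circ$ is bounded, we always have
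$$Z\ge cJ-CT. \tag{11}$$
Fix $C_*$ so large that $J>C_*T$ implies both $Z\ge0$ and $\mathrm{Regret}\ge T$.

**The learner barely overshoots.** Under $\theta_0$, a safe trajectory has $d_t^0\le g_t\le C$ for all $t<T$. Apply Lemma 3 to the indicators $1\{g_t<d_t^0\}$. Outside an event of probability $T^{-2}$, safety implies $\sum(d_t^0)^\alpha\le C\log T$. By Hölder's inequality, the event
$$\mathcal B=\Big\{J\le C_*T,\ \ \sum_t(d_t^0)^2>T^{1-2/\alpha}\log T\Big\}$$
has $\mathbb P_0(\mathcal B)\le\mathbb P_0(\text{unsafe})+T^{-2}$. Lemma 4 gives
$$\mathbb P_\epsilon(\mathcal B)\le\mathbb P_0(\text{unsafe})+T^{-2}+C\kappa. \tag{12}$$
On $\{J\le C_*T\}\setminus\mathcal B$, Cauchy–Schwarz gives
$$\sum_t(1+|z_t|)d_t\le CT^{1-1/\alpha}\sqrt{\log T}=o(\eta T). \tag{13}$$
From here on we work under $\theta_\epsilon$.

**Part (a).** Lowering $s_t$ by $d_t$ produces a control that is feasible for the reference problem. Bellman's equation, (8) and the bound $d_t\le C(1+|z_t|)$ imply
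$$q(z_t)+\mathbb E_tU_{T-t-1}(x_{t+1})\ge U_{T-t}(x_t)-C(1+|z_t|)d_t.$$
Summing over $t$ gives
$$J\ge U_T-C\sum_t(1+|z_t|)d_t+\mathcal M_T,$$
where $\mathcal M$ is a martingale whose increments are bounded by $C(1+|z_t|)$.

Stop $\mathcal M$ before the increment at the first $t$ with $\sum_{j\le t}q(z_j)>C_*T$. The stopped martingale has variance at most $CT$, so its absolute value is at most $T^{0.6}$ with probability $1-o(1)$. Outside $\mathcal B$ and this exceptional event, (13) shows that either $J>C_*T$ or $J\ge U_T-o(\eta T)$. In both cases $\mathrm{Regret}\ge c\eta T$, by Proposition 1. Choose $\kappa$ so that $C\kappa\le\delta/2$ in (12).

**Part (b).** We must also limit how much the learner can gain on $\mathcal B$. Let $X_t=1\{d_t>K\eta,\ g_t<d_t/2\}$, with conditional mean $p_t$, and let $\bar g$ be a constant upper bound on $g_t$. On a safe trajectory, (10) and Assumption 2 give three bounds:

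- $X_t\le16\epsilon^2e_{t+1}^2/(K\eta)^2$.
- If $K\eta<d_t\le2\bar g$, then $d_t\le C(K\eta)^{1-\alpha}p_t$.
- If $d_t>2\bar g$, then $X_t=1$ and $d_t\le C\epsilon^2e_{t+1}^2$.

By Lemma 3, with probability at least $1-2/T$,
$$\sum_td_t\le K\eta T+C(K^{-\alpha-1}+\epsilon^2)\sum_te_t^2+C\eta^{1-\alpha}\log T.$$
The last term equals $C\kappa^{-2}\eta^2T\log T=o(\eta T)$. For a large constant $K$, it follows that $Z\ge-C\eta T$ with probability at least $1-2/T$.

We always have $Z\ge-CT$ by (11). Outside $\mathcal B$ we have $Z\ge-o(\eta T)$, by (13) and the choice of $C_*$. Using (12), we get $\mathbb EZ\ge-(C\kappa+o(1))\eta T$. Lemma 6 and Proposition 1 now give
$$\mathbb E[\mathrm{Regret}]\ge(c-C\kappa-o(1))\,\eta T.$$
Taking $\kappa$ small completes the proof. ∎

## Appendix D. Proof of Theorem 2

Unmarked quantities in this appendix refer to $\theta^*$.

### D.1 Regret from Uncertainty

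**Lemma 7.** Suppose $\theta^*\in\Theta'\subseteq\Theta$, where $\Theta'$ has diameter $\Delta$. For $N\in[L,2L]$ and $x\in\mathcal K$,
$$G_0(x)\le\frac NTV_T+CL\,\eta(\Delta)+C\Lambda+C|x|^2. \tag{14}$$

*Proof.* We construct a strategy that is feasible in (5) for every sequence $\vartheta_j\in\Theta'$ of dynamics. It serves only to bound $G_0$, so it may use $\theta^*$ and the past noise.

**A virtual trajectory.** Let $M-1$ be the bound on $|z_t^\circ|$ from Lemma 5. Choose a $T$-step trajectory $z^*$ under $\theta^*$ as follows.

- *Case I, $\epsilon>2\Delta$.* Take $z^*$ almost surely safe, with expected cost at most $V_T+1$.
- *Case II, $\epsilon\le2\Delta$.* Take $z^*=z^\circ$. Its expected cost is at most $V_T+C\eta(\Delta)T$ by Proposition 1. By (2), $\nu^\top\theta^*z_t^*\le D+2\Delta M$.

Draw $\tau$ uniformly from $\{0,\dots,T-N\}$, and let $y_j=z^*_{\tau+j}$. Identify the noise that drives $y$ with the noise in (5). Put $\xi_j=(|y_j|-M)_+$, which vanishes in Case II. In Case I, both $\xi_j$ and $\xi_j^2$ are at most $|z^*_{\tau+j}-z^\circ_{\tau+j}|^2$. Averaging over $\tau$ and using Proposition 1, we get for each $j<N$
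$$\mathbb Eq(y_j)\le\frac{V_T}T+C\eta(\Delta)+\frac{CL}T,\qquad\mathbb E(\xi_j+\xi_j^2)\le C\Big(\eta+\frac1T\Big). \tag{15}$$

**The strategy.** Let $C_2=\max(C_0,6)$ and
$$b_j=C_2\Delta\,(M+\xi_j/\epsilon),$$
omitting the second term in Case II. Let $\chi_j^x$ be the actual state minus the virtual state. Choose the control so that $z_j=y_j+\chi_j$, where $\chi_j=(\chi_j^x,\mu(\chi_j^x)-b_j)$. At $j=0$ and $j=N-1$, replace this control by $C^{\rm init}(x_j)$ if the latter is smaller. This replacement amounts to increasing $b_j$.

**Feasibility.** The two replacements ensure that the first step is safe and that $x_N\in\mathcal K$. We have
$$\chi_{j+1}^x=\vartheta_j\chi_j+(\vartheta_j-\theta^*)y_j,\qquad b_j\ge C_0\Delta|y_j|.$$
Lemma 1(b) therefore gives $m(\chi_{j+1}^x)\le-b_j/2$. For $j\ge1$ and every $\vartheta\in\Theta'$, Lemma 1(a) gives
$$\nu^\top\vartheta z_j\le\nu^\top\theta^*y_j+\Delta(M+\xi_j)-\tfrac12b_{j-1}-\epsilon(\vartheta)b_j\le D.$$
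The last step uses $b_{j-1}\ge6\Delta M$ and $\epsilon(\vartheta)\ge0$. In Case I it also uses $\epsilon(\vartheta)\ge\epsilon/2$.

**Cost.** By Lemma 1(b), for $j<N-1$,
$$|\chi_j|\le\bar\chi_j:=C\gamma^j(1+|x|+|y_0|)+C\sum_{i\le j}\gamma^{j-i}b_i,$$
where the $b_i$ take their original values. At the last step, $|z_{N-1}|+|x_N|\le C(1+|y_{N-1}|+\bar\chi_{N-1})$.

In Case I, (15) and Cauchy–Schwarz give, for all $i,j$,
$$\mathbb E|y_j|b_i+\mathbb Eb_i^2\le C\Delta+C\frac\Delta\epsilon\Big(\eta+\frac1T\Big)\le C\eta(\Delta)+\frac CT.$$
In Case II the left side is at most $C\Delta$.

For $j<N-1$, bound the stage cost by $q(y_j)+C|y_j|\bar\chi_j+C\bar\chi_j^2$. Bound the last stage cost and the terminal penalty together by $C\Lambda(1+|y_{N-1}|^2+\bar\chi_{N-1}^2)$. Since $L^2/T\le C\Lambda$ and $\Lambda\gamma^{2N}\le C$, the expected sum of these bounds is at most the right side of (14).

These bounds, and the null sets on which feasibility fails, do not depend on the $\vartheta_j$. Backward induction in (5) therefore shows that $G_j(x_j)$ is at most the conditional expectation of the remaining bounds, whatever $\vartheta_0,\dots,\vartheta_{j-1}$ were. Taking $j=0$ and averaging proves (14). ∎

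### D.2 Free Exploration

**Lemma 8.** Fix $C_3$ and let $\varrho$ be sufficiently small. There is $c>0$ such that, uniformly over $\theta^*\in\Theta$, initial states and controllers, the following event has probability $o(1)$ as $N\to\infty$: an $N$-step trajectory is safe and satisfies
$$\sum_{j<N}|z_j|^2\le C_3N,\qquad|x_N|^2\le C_3\sqrt N,\qquad\lambda_{\min}\Big(\sum_{j<N}z_jz_j^\top\Big)<cN.$$

*Proof.* Write $\langle\cdot\rangle$ for averages over $j<N$, and let $\psi(s)=\mathbb E(s-h-g_0)_+$. Consider the martingale averages
$$\langle w_j\rangle,\quad\langle w_jz_j^\top\rangle,\quad\langle w_jw_j^\top-I\rangle,\quad\langle(s_j-h-g_j)_+-\psi(s_j)\rangle.$$
Stop before $\sum|z_j|^2$ exceeds $C_3N$. By Chebyshev's inequality, all four have norm at most $N^{-1/4}$ with probability $1-o(1)$. We show that this excludes the event in the lemma when $c$ is small and $N$ is large.

By (3), $(s_j-h-g_j)_+\le\epsilon|u_{j+1}|$ for $j<N-1$. For $j=N-1$, the same quantity is at most $C|x_N|$. Jensen's inequality gives $\psi(\langle s_j\rangle)\le\varrho\sqrt{C_3}+o(1)$. The function $\psi$ is nondecreasing, and $\psi(h/2)$ is bounded below by a positive constant. Hence $\langle s_j\rangle\le h/2$.

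If no suitable $c$ existed, there would be a sequence of such trajectories with $N\to\infty$ and $\lambda_{\min}\langle z_jz_j^\top\rangle\to0$. Pass to a subsequence along which the dynamics, $\langle z_j\rangle$ and $\langle z_jz_j^\top\rangle$ converge to $\theta$, $\bar z=(\bar x,\bar u)$ and $\Gamma$. Let $\Sigma$ be the state block of $\Gamma$. Averaging the dynamics and their outer products gives
$$\bar x=\theta\bar z,\qquad\Sigma\succeq\theta\Gamma\theta^\top+I.$$
We also have $\Gamma\succeq\bar z\bar z^\top$ and $\ell^\top\theta\bar z<0$.

Since $\Gamma$ is singular and $\Sigma\succeq I$, the kernel of $\Gamma$ contains $(-F,1)^\top$ for some row vector $F$. It follows that $\bar u=F\bar x$ and
$$\Sigma\succeq(A+BF)\Sigma(A+BF)^\top+I.$$
So $A+BF$ is stable, and $\bar x=(A+BF)\bar x$ forces $\bar z=0$. This contradicts $\ell^\top\theta\bar z<0$. ∎

### D.3 Safety of Algorithm 1

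We use Theorem 1 of Abbasi-Yadkori and Szepesvári (2011) in the following form. For mean-zero subgaussian noise and bounded $\theta^*$, with probability at least $1-\delta$ and simultaneously for all $k$,
$$\|(\hat\theta_k-\theta^*)\Gamma_k^{1/2}\|_F^2\le C\big(1+\log\det\Gamma_k+\log(1/\delta)\big).$$
Before an exit, $|z_t|\le T^2$. With probability at least $1-T^{-6}$, therefore, every computed $\Theta_k$ contains $\theta^*$.

Call block $k$ *live* if no earlier block exited and $\theta^*\in\Theta_0\cap\dots\cap\Theta_k$. Let $I_k$ be the indicator of this event, and let $\Delta_k$ be the diameter of $\Theta_k$.

By induction and Lemma 7, a live block starts in $\mathcal K$ with $G_0<\infty$. If the policy from (5) runs without interruption, then almost surely it is safe, keeps $G_j$ finite, and ends in $\mathcal K$. Its expected cost, including the terminal penalty, is at most $G_0(x_{t_k})$. An exit can then only be caused by $|z_t|>T^2$. This has conditional probability at most $CT^{-4}G_0(x_{t_k})$.

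Let $a_k=\mathbb EI_k|x_{t_k}|^2$. By (14), $\Lambda a_{k+1}\le C(L+a_k)$. Since $a_0=0$,
$$a_k\le CL/\Lambda. \tag{16}$$
Summing over blocks, the probability of an exit from a live block is $O(T^{-3})$. This proves the safety claim.

### D.4 Combining Regret Terms

**Cost of exiting.** Let $P$ solve the unconstrained Riccati equation for $\theta^*$. The LQR gain depends smoothly on the dynamics near the stabilizable pair $\theta_0$. The gain used after any exit therefore stabilizes $\theta^*$, and $J\le CT^5$ always. The failure of a confidence set thus contributes $o(1)$ to $\mathbb EJ$.

After an exit from a live block at state $x$, the expected remaining cost is at most $x^\top Px+C\Delta_k|x|^2+CT$. Finishing the block without interruption would have cost at least $x^\top Px$ in expectation, including the penalty, because $\Lambda I\succeq P$. The possibility of an exit therefore adds at most $C(\Delta_k+T^{-3})G_0(x_{t_k})$ in expectation.

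Charge each live block with its own cost, and in addition with all later cost if it exits, or with $\Lambda|x_{t_{k+1}}|^2$ if it does not. The conditional expected charge obeys (14) with larger constants. Each term $C|x_{t_k}|^2$ is absorbed by the preceding penalty, and the last penalty covers $q(z_T)$. Hence
$$\mathbb EJ\le V_T+CL\sum_k\mathbb EI_k\eta(\Delta_k)+CT\Lambda/L. \tag{17}$$

**Learning rate.** Say that block $k$ *starts well* if $|x_{t_k}|^2\le L$. By (16), a given block is live and does not start well with probability at most $C/\Lambda$.

For a live block that starts well, (14) and Markov's inequality show that its uninterrupted cost and penalty are $O(L)$ with conditional probability at least $3/4$. In that case it does not exit, and the first two inequalities of Lemma 8 hold with $C_3$ independent of $\varrho$. So with conditional probability at least $1/2$, the block adds at least $cLI$ to the Gram matrix.

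Fix $k\ge32\log T$. By Markov's inequality, outside an event of probability $C/\Lambda$, if block $k$ is live then at least half of the earlier blocks started well. By Lemma 3, outside a further event of probability $T^{-2}$, at least $k/16$ of them added $cLI$. Thus
$$\mathbb P\big(I_k=1,\ \lambda_{\min}(\Gamma_k)<ckL\big)\le C/\Lambda.$$
This proves the estimation claim. It also gives $\Delta_k\le C(kL)^{-1/2}\log T$ on a live block, outside the displayed event. Substituting into (17),
$$\mathbb EJ-V_T\le C\Big(L\log T+\frac T\Lambda+\frac{T\Lambda}L\Big)+CL\sum_{1\le k\le T/L}\Big(\frac{\log^2T}{kL}\Big)^{1/(\alpha+1)}.$$
The first group of terms is $O(T^{2/3}\log T)$, and the last term is $O(T^{\alpha/(\alpha+1)}\log T)$. Since $\alpha>2$, the theorem follows. ∎

## Appendix E. Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3

Equations (2), (6) and (7) and Lemmas 1, 2 and 4 all apply to Gaussian noise. Put $S=q(\phi)|\ell_0|^2T\log T$, with $\phi$ evaluated at $\theta_0$. Its value at $\theta_\epsilon$ differs by $o(1)$.

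**The baseline.** Under $\theta_\epsilon$, let $z'$ be generated by the constant $s=-|\ell_0|\sqrt{3\log T}$. By (6), its expected cost is $(3+o(1))S$. By (2), $\nu^\top\theta_\epsilon z_{t+1}'$ is Gaussian with mean $s+o(1)$ and variance $|\ell_0|^2+o(1)$. In Lemma 2 we therefore have $b_0=0$ and
$$\mathbb Eb_t^2\le T^{-3/2+o(1)}/\epsilon^2=o(1).$$
Minkowski's inequality gives $V_T(\theta_\epsilon)\le(3+o(1))S$.

**The learner.** Call $t\le T-2$ *risky* if $\ell_0^\top\theta_0z_t>-|\ell_0|\sqrt{3.9\log T}$. Under $\theta_0$, a risky time is followed by a violation with conditional probability at least $T^{-1.95-o(1)}$. The expected number of risky times before the first violation is therefore at most $T^{0.95+o(1)}$. With probability $1-o(1)$, there are at most $T^{0.96}$ risky times in total.

By Lemma 4, with probability $1-o(1)$ under $\theta_\epsilon$, either $J>4S$ or there are at most $T^{0.96}$ risky times. Suppose that $J\le4S$ and the latter holds. By Cauchy–Schwarz, the risky times, the last step and the difference $\theta_\epsilon-\theta_0$ contribute $o(T)$ to $\sum s_t$. Hence
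$$\frac1T\sum_{t<T}s_t\le-(1-o(1))|\ell_0|\sqrt{3.9\log T}.$$
Equation (7), the law of large numbers and Jensen's inequality then give
$$J\ge T\,q\Big(\frac1T\sum_{t<T}z_t\Big)\ge(3.9-o(1))S.$$
The regret is thus at least $(0.9-o(1))S$ with probability $1-o(1)$.

**The converse.** With probability at least $1-T^{-2}$, all $|w_t|\le C\sqrt{\log T}$. On this event, Lemma 1 shows that $u_t=\mu(x_t)-C_0C\sqrt{\log T}$ is safe and keeps $|z_t|=O(\sqrt{\log T})$. ∎

### E.2 Proof of Theorem 4

Here $s_t=u_t$. With $u_{-1}=0$ and $w_{-1}=0$,
$$x_{t+1}=\big(u_{t-1}+w_{t-1}^{(2)}+\epsilon v_t+w_t^{(1)},\ \ u_t+w_t^{(2)}\big).$$
Expand the squares in $J$. Bound the terms containing $\epsilon v_t$ by Cauchy–Schwarz, and the martingale terms by Chebyshev's inequality. Outside an event of probability $o(1)$, the conditions $\max_t|u_t|\le3\bar w$ and $\epsilon^2\sum v_t^2\le2$ then imply
$$J\ge\sum_{t<T}(3u_t^2+v_t^2)+3T-T^{0.6}\ge J_0+\sum_tv_t^2-C\sum_td_t-2T^{0.6}, \tag{18}$$
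where $J_0=3(h^2+1)T$. The second inequality uses $u^2\ge h^2-2|h|(u-h)_+$.

Let $R=c_0T^{(\alpha+1)/(\alpha+2)}$. At $\epsilon=0$, the constant control $(0,h)$ shows that $V_T\le J_0$. If the regret there is at least $R$ with probability at least $1/3$, we are done. Otherwise, consider the event
$$E=\Big\{\max_t|u_t|\le3\bar w,\quad\sum_td_t\le T^{1-1/\alpha}\log T,\quad\sum_tv_t^2\le2R\Big\}.$$
Safety gives the first condition. Lemma 3 and Hölder's inequality give the second, as in Appendix C. When the regret is below $R$, (18) gives the third. Thus $\mathbb P_0(E)\ge2/3-o(1)$.

Take $\epsilon=\kappa/\sqrt R$, where $\kappa$ is a small constant independent of $c_0$. Lemma 4, applied to the coordinate $v_t$, gives $\mathbb P_\epsilon(E)\ge1/2$. By (18), $J\ge J_0-o(R)$ with probability at least $1/3$ under this $\epsilon$.

Now consider the controller $u_t=h+d$, $v_t=-(x_t^{(2)}-D)_+/\epsilon$, with $d=a\eta$. Its expected next state is $(\min(x_t^{(2)},D),\,h+d)$, which lies in the box. For a small constant $a$, its expected cost is at most
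$$3\big((h+d)^2+1\big)T+CT\,\frac{d^{\alpha+2}}{\epsilon^2}\le J_0-c\eta T.$$
Finally, $\eta T/R=\kappa^{2/(\alpha+1)}c_0^{-(\alpha+2)/(\alpha+1)}$. For $c_0$ small, $c\eta T\ge2R$, so the regret is at least $R$ with probability at least $1/3$. ∎
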